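# No Need to Mix Your Columns: Untrained Column-Wise Encoders Match Every RDB Encoder Below a Quadratic Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A foundation model for relational databases (RDBs) must compress each neighborhood before it knows which columns matter. Does it gain anything from an encoder that is trained and that mixes columns? We answer this question for arbitrary tasks depending on at most $\kappa$ of $d$ columns, with no restriction on data types, neighborhood sizes or the competing architecture. We construct an encoder that needs no training and reads one column at a time. Suppose the columns are independent and the relevant ones are uniformly random. With $W+d$ bits, our encoder then comes within $2\kappa\sqrt{B/W}+2\kappa\sqrt B/d$ of the risk of *every* $B$-bit encoder. The second term is optimal: the largest advantage that mixing can have over arbitrarily wide column-wise encoders is $\Theta(\min\{1,\kappa\sqrt B/d\})$. For fixed $\kappa$ and $d\ll B\ll d^{3/2}$, mixing does not even save a constant factor in expected length. The upper bound extends to arbitrary task priors. It also extends to dependent columns, at a cost exponential in the total correlation per column, and such a cost is unavoidable.

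## 1 Introduction

RDB foundation models based on in-context learning (ICL) have two stages. An encoder turns the neighborhood of each target row into a short vector. A decoder then infers the task from labeled examples of such vectors. Xu et al. (2026a) proposed that the encoder should compress within columns and never across them, a principle they call JUICE, and that it then needs no trainable parameters. Their experiments support the proposal.

The principle is contested. Hudovernik et al. (2026) object that per-column aggregation misses interactions between columns of a child table. Xu et al. (2026b) reply that a wide table has quadratically many candidate interactions, which burden a trained encoder too. Examples cannot settle the matter, since every lossy encoder fails somewhere. What is needed is a comparison with the *best* encoder of a given size, on the same distribution of data and tasks. We provide that comparison:

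- We define the *probe encoder*, which describes each column by the labels it would produce in a few synthetic tasks. For independent columns and any fixed accuracy, it matches every $B$-bit encoder using $O(\kappa^2B+d)$ bits, provided $B\ll d^2/\kappa^2$ (Theorem 4.1). Under a general task prior, it suffices that no pair of columns be jointly relevant with probability approaching $1/(\kappa B)$.

- We show that the quadratic threshold and the error below it are sharp up to absolute constants (Proposition 4.2). For $d\ll B\ll d^{3/2}/\kappa^2$, some column-wise encoder matches the competitor with only $(1+o(1))B$ bits (Theorem 4.3).

- We determine how much dependence between columns the principle tolerates (Theorem 4.4 and Proposition 4.5). We also transfer the guarantees to decoders that learn the task in context (Proposition 4.6).

Describing an input by its labels under sampled functions is an old idea (Kremer et al., 1999). The new point is that these descriptions can be formed for each column in isolation and still compete with an encoder that inspects all columns together. Appendix A discusses related work, and Appendix B contains the proofs.

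## 2 RDB Prediction Under a Bit Budget

### 2.1 Neighborhoods and Tasks

We split a neighborhood into a *context* $C$ and *columns* $X=(X_1,\dots,X_d)$. The context holds the key structure and anything else available to both stages. The column $X_j$ holds *all* values of the $j$-th attribute in the neighborhood, so it may be arbitrarily large. All spaces are standard Borel. Information is measured in nats, and code lengths in bits.

**Definition 2.1.** A *task* is a pair $\theta=(S,f)$, where $S\subseteq[d]$, $|S|\le\kappa$, and $f$ is any measurable $[0,1]$-valued function of $(C,X_S)$. A *model* is a joint law of $(C,X,\theta)$ in which $X$ and $\theta$ are independent given $C$. The label is $y\sim\mathrm{Bernoulli}(f(C,X_S))$. We set

$$p_j=\Pr(j\in S\mid C),\qquad q=\mathbb E\max_{i\ne j}\Pr(i,j\in S\mid C),$$

$$\gamma=\frac1d\,\mathbb E\,\mathrm{KL}\Big(\mathrm{law}(X\mid C)\,\Big\|\,\bigotimes_j\mathrm{law}(X_j\mid C)\Big).$$

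The model has *independent columns* if $\gamma=0$. It has *uniform supports* if, given $C$, the set $S$ is a uniformly random $\kappa$-subset.

Columns may have different laws, the rows within a column may be dependent, and the law of $f$ may depend on $S$. The generative process of Xu et al. (2026a, Definition 4.1) has uniform supports and a density between $p_{\min}$ and $p_{\max}$, so it satisfies $\gamma\le\ln(p_{\max}/p_{\min})/d$.

### 2.2 Encoders and Their Risk

**Definition 2.2.** A *$B$-bit encoder* is any function $M\in\{0,1\}^B$ of $(C,X)$ and an independent random seed. An encoder is *JUICE* if its output is $(Z_1,\dots,Z_d)$, where $Z_j$ depends only on $C$, $X_j$ and the seed.

Any network that outputs $r$ half-precision numbers is a $16r$-bit encoder, however it was trained. We count bits because one unrestricted real number can store a whole neighborhood.

Fix a loss $\ell(a,y)\in[0,1]$. Put $\ell(a,p)=p\,\ell(a,1)+(1-p)\,\ell(a,0)$ and $\varphi(p)=\min_a\ell(a,p)$. The function $\varphi$ is concave and 1-Lipschitz. The *risk* of an encoder is

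$$R(M)=\mathbb E\,\varphi\big(\mathbb E[y\mid\theta,C,M,\text{seed}]\big).$$

This is the risk of the best decoder that is told the task. No decoder paired with $M$ does better, however many independent examples it sees.

Our bounds on $R$ also cover regression with $y\in[0,1]$ and absolute error. The least absolute error equals $\int_0^1\min\{\Pr(y>t),\Pr(y\le t)\}\,dt$, so one adds a uniform threshold $t$ to the task and uses the zero-one loss.

### 2.3 Limitations of Existing Analysis

Xu et al. (2026a) give two arguments against mixing. Their Proposition 4.2 concerns the loss caused by reducing dimension, which affects JUICE encoders as well. Their Proposition 4.3 shows that an adversarially chosen mixing map can slow learning, which leaves open what a well-trained one can do. Xu and Wipf (2026) construct distributions on which labels inside a neighborhood do not help a fixed encoder. To our knowledge, no earlier result bounds the risk of a JUICE encoder by that of the best unrestricted encoder.

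## 3 A JUICE Encoder Built from Probes

> To encode a column, surround it with synthetic columns, run a synthetic task, and record the label.

**Definition 3.1.** Given $C$, a *probe* for column $j$ is a triple $\omega=(\theta',X',\zeta)$. The task $\theta'=(S',f')$ is drawn from the task prior conditioned on $j\in S'$. Each $X'_i$ with $i\in S'\setminus j$ is drawn independently from the marginal law of column $i$. The threshold $\zeta$ is uniform on $[0,1]$. The probe returns the bit

$$z(X_j;\omega)=\mathbb 1\big[\zeta\le f'(C,X_j,X'_{S'\setminus j})\big].$$

The *probe encoder with budget $W$* applies $m_j=\lceil Wp_j/\kappa\rceil$ independent probes to column $j$. All probes are generated from $C$ and a seed that is drawn once.

This encoder is JUICE and outputs at most $W+d$ bits. It involves no optimization and does not depend on the loss or on the competitor.

**Interactions.** Suppose there are two child rows, and each column is independently $(0,1)$ or $(1,0)$ with equal probability. Let $y$ indicate that some row has a one in both relevant columns, as in the objection of Hudovernik et al. (2026). Every symmetric aggregate of a column is constant, so sums, means and maxima are useless. Yet one probe per column determines every label. The objection therefore applies to symmetric aggregation, but not to JUICE itself. Probes preserve the alignment of rows through their keys.

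**Caveats.**

- The probe encoder needs samples from the task prior and the column marginals. A synthetic pre-training generator supplies the same kind of access. We compare encoders under that prior and make no claim about misspecification.
- Both decoders receive $C$. If it is not otherwise available, its description must be added to the width of our encoder.
- The guarantees are statistical. We do not claim that an existing tabular model attains them, or that the best decoder is efficient.

## 4 Analytical Guarantees for JUICE

### 4.1 Training and Mixing Buy at Most a Constant Factor

**Theorem 4.1.** *Consider any model with independent columns, and let $Z$ be the probe encoder with budget $W$. Every $B$-bit encoder $M$ satisfies*

$$R(Z)\le R(M)+2\kappa\sqrt{B/W}+3\sqrt{\kappa qB}.\tag{1}$$

*If the supports are uniform, then*

$$R(Z)\le R(M)+\varepsilon,\qquad \varepsilon:=2\kappa\sqrt{B/W}+2\kappa\sqrt B/d.\tag{2}$$

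*Both bounds are attained by a decoder that reads only the codes of the columns in $S$.*

The bounds involve neither the size of the neighborhood nor the complexity of $f$. The best achievable risk need not be small.

The proof has two ingredients. First, $M$ holds about $B/d$ bits on a typical column. Once that column has answered many more probes than this, $M$ says little about its next answer. Second, $M$ could still be tailored to the column's *actual* partners, which the probes never see. But a column has about $d/\kappa$ disjoint sets of possible partners, and $B/d$ bits cannot be tailored to all of them.

Inequality (1) also covers encoders that are shown labeled examples. Start from uniform supports and add $L$ independent labeled neighborhoods to $C$, so that the probes come from the posterior over tasks. Summing over the $2^L$ label patterns gives $q\le2^L\kappa^2/d^2$.

### 4.2 The Quadratic Threshold Is Sharp

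**Proposition 4.2.** *Let $\kappa\ge2$ divide $d$, and let $B,W\ge1$. There is a model with independent columns and uniform supports, and a $B$-bit encoder $M$, such that under the zero-one loss every JUICE encoder $Z$ with at most $W$ bits has*

$$R(Z)\ge R(M)+\tfrac1{16}\min\{1,\kappa\sqrt B/d\}.\tag{3}$$

For $W\ge d^2$, the bounds (2) and (3) agree up to an absolute constant. Once $B\ge d^2/\kappa^2$, no width depending only on $(B,d,\kappa)$ lets JUICE catch up. The hard task is a natural one: decide whether two columns of a child table are positively correlated.

### 4.3 Equal Budgets

The probe encoder needs $W$ to be a large multiple of $B$. In a smaller range, even this factor can be removed without mixing, by fitting the encoder to the model.

**Theorem 4.3.** *Consider a model with independent columns and uniform supports, and let $B\ge d$. For every $B$-bit encoder $M$ there is a JUICE encoder $Z^*$, with prefix-free column codes of total expected length at most $B+d\log_2(1+B/d)+5d$, such that*

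$$R(Z^*)\le R(M)+7\big(\kappa^2B/d^{3/2}\big)^{1/4}.\tag{4}$$

Thus JUICE is asymptotically optimal, in both length and risk, whenever $d\ll B\ll d^{3/2}/\kappa^2$.

### 4.4 Dependent Columns

The probe encoder uses only column marginals, so it is defined for every model.

**Theorem 4.4.** *Consider any model with uniform supports, and let $Z$, $M$ and $\varepsilon$ be as in Theorem 4.1. Then*

$$R(Z)\le R(M)+\varepsilon+\kappa\sqrt{2\gamma}.\tag{5}$$

*If $B\ge d$, then for every integer $K\ge2$,*

$$R(Z)\le R(M)+2K^\kappa\varepsilon+\frac{8\kappa(\gamma+1)}{\ln K}.\tag{6}$$

Given a tolerance $\delta\in(0,1)$, inequality (6) yields a constant $c=\exp O(\kappa^2(\gamma+1)/\delta)$ with the following property. Whenever $d\le B\le d^2/c$, the probe encoder with budget $cB$ is within $\delta$ of every $B$-bit encoder. So bounded total correlation per column suffices, whatever form the dependence takes. The constant must grow exponentially with $\gamma$.

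**Proposition 4.5.** *For every even $d$ and every $N\ge2$, there is a model with $\kappa=2$, uniform supports and $\gamma\le\frac12\ln N$, and a $d$-bit encoder $M$, such that under the zero-one loss every JUICE encoder $Z$ with at most $Nd/16$ bits has $R(Z)\ge R(M)+1/8$.*

### 4.5 Learning the Task in Context

Let $R_n(Z)$ be the least risk of a decoder that is not told $\theta$. It sees instead $n$ encoded labeled examples, which together with the test example are i.i.d. given $\theta$. This is the optimum that ICL pre-training aims for.

**Proposition 4.6.** *If $\theta$ has finite entropy $H(\theta)$, every encoder satisfies*

$$R(Z)\le R_n(Z)\le R(Z)+\sqrt{H(\theta)/(2n+2)}.$$

If each support carries at most $F$ functions, then $H(\theta)\le\kappa\ln(d+1)+\ln F$. Our upper bounds therefore hold for the full ICL pipeline with a number of examples logarithmic in $d$, even when the competitor has unlimited examples.

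## 5 Discussion

The principle of Xu et al. (2026a) holds in a definite regime. Mixing columns can save more than a constant factor only if the encoder can afford about one bit for each plausible pair of columns, or if the columns are strongly dependent. Interactions of order higher than two do not move the threshold from $d^2/\kappa^2$.

The bounds are informative only for wide schemas, and we have not tested probes empirically. We also do not know whether the constant factor in width can be removed for budgets between $d^{3/2}$ and $d^2$.

## A Extended Related Work

**Labels as features.** Kremer et al. (1999) use labels on a public sample to relate one-way communication under product distributions to VC dimension. Hu et al. (2026) select task labels by an entropy argument and obtain deterministic representations of optimal worst-case length. In both works the encoder sees the whole input.

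**Separate versus joint messages.** The closest result we know is due to Bar-Yossef et al. (2002). Under product distributions, they combine accurate one-way protocols into a simultaneous protocol with larger error. Our competitor is not a one-way protocol, because it sees all the relevant columns. We also preserve its risk up to an additive term, even when that risk is large. Bottesch et al. (2015) study communication under bounded correlation.

For $\kappa=2$, our question resembles the implicit graph conjecture, which asks whether a short description of a graph yields short vertex labels. Hatami and Hatami (2022) refuted that exact, worst-case statement. Theorem 4.1 is a positive average-case analogue for every arity.

**Techniques.** Lemma B.1 combines the ghost sample of Steinke and Zakynthinou (2020) with a coupling form of the contraction principle (Ledoux and Talagrand, 1991). Theorem 4.3 uses the pinning method twice (Montanari, 2008; Raghavendra and Tan, 2012), in the spirit of Brandão and Harrow (2013). Theorem 4.4 uses the coupling of Marton (1986) and rejection sampling, as in Harsha et al. (2010). Proposition 4.6 is the standard argument of Xu and Raginsky (2022).

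## B Technical Proofs

Except in Section B.6, we condition on $C$ and drop it from the notation. The bounds are concave in $q$ and $\gamma$, so Jensen's inequality restores the average over $C$. We fix the competitor's best seed. We write $P_j$ for the law of $X_j$ and $\Omega$ for the collection of probes.

Besides Pinsker's inequality and the chain rule, we use two standard facts.

- **(F1)** If $A$ and $A'$ are independent given $G$, then $I(A;M\mid G)\le I(A;M\mid G,A')$.
- **(F2)** If $e\in\{\pm1\}^t$ has law $\nu$ and $v\in\mathbb R^t$, then $\mathbb E\langle e,v\rangle\le\|v\|_2\sqrt{2\,\mathrm{KL}(\nu\|\mathrm{uniform})}$. This follows from the Donsker–Varadhan formula and Hoeffding's lemma.

### B.1 Proof of Theorem 4.1

The first lemma limits how well a posterior can be tailored to many independent partners.

**Lemma B.1.** *Let $X,Y_1,\dots,Y_t$ be independent, and let $G$ be jointly distributed with them. Let $Y'$ be a copy of $Y$ that is independent of $(X,Y,G)$. For bounded functions $\rho_k$, put $v_k(\cdot)=\int\rho_k(x,\cdot)\,Q(dx)$, where $Q=\mathrm{law}(X\mid G,Y)$. Then*

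$$\sum_k\mathbb E|v_k(Y_k)|\le\sum_k\mathbb E|v_k(Y'_k)|+2\Big(2\,I(X;G\mid Y)\sum_k\mathbb E\rho_k(X,Y_k)^2\Big)^{1/2}.$$

*Proof:* Draw independent uniform signs $\sigma_k$. Let $(Y_k^+,Y_k^-)$ be $(Y_k,Y_k')$ if $\sigma_k=1$, and $(Y_k',Y_k)$ otherwise. Put $T=(Y^+,Y^-)$ and $V=(G,\sigma)$. Then $X$, $T$ and $\sigma$ are independent. Also $\mathrm{law}(X\mid T,V)=Q$ and $I(X;V\mid T)=I(X;G\mid Y)$. The variable $a_k=v_k(Y_k^+)$ is a function of $(T,V)$, and

$$\mathbb E|v_k(Y_k)|-\mathbb E|v_k(Y_k')|=2\,\mathbb E\,\sigma_k|a_k|.$$

We remove the absolute values by redrawing the signs one at a time. Start with $e=\sigma$. We maintain two properties: $e$ is uniform and independent of $T$, and $e$ is independent of $X$ given $(T,V)$.

At step $k$, condition on $(T,e_{-k})$ and let $c$ be a conditional median of $a_k$. The current sign $e_k=\sigma_k$ is conditionally fair. Replace it by $\mathrm{sign}(a_k-c)$, breaking ties with fresh randomness so that the new sign is also conditionally fair. Both properties are preserved, and the new sign satisfies

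$$\mathbb E\,e_ka_k=\mathbb E|a_k-c|\ge\mathbb E\,\sigma_k(|a_k|-|c|)=\mathbb E\,\sigma_k|a_k|.$$

Later steps leave $e_k$ unchanged.

For the final $e$, the second property gives $\mathbb E\,e_ka_k=\mathbb E\,e_k\rho_k(X,Y_k^+)$. The two properties also give $I(e;X,T)=I(e;X\mid T)\le I(X;G\mid Y)$. Apply (F2) conditionally on $(X,T)$, and then Cauchy–Schwarz. Since $(X,Y_k^+)$ has the law of $(X,Y_k)$, the claim follows. ∎

Call a task prior *$\beta$-spread* if, for each $j$, there is a random finite list of tasks $\theta_1,\theta_2,\dots$ with two properties. Their supports contain $j$ and pairwise meet only in $j$. For every $\Psi\ge0$,

$$\beta\,\mathbb E\sum_k\Psi(\theta_k)=\mathbb E\big[\mathbb 1[j\in S]\,\Psi(\theta)\big].\tag{7}$$

Deleting tasks at random shows that $\beta$ may always be increased.

**Lemma B.2.** *A prior with uniform supports is $(2\kappa^2/d^2)$-spread. Every prior is $4\kappa q'$-spread for each positive $q'\ge q$.*

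*Proof:* For uniform supports, let $t=\lfloor d/\kappa\rfloor\ge d/(2\kappa)$. Choose $t$ disjoint $(\kappa-1)$-subsets of $[d]\setminus j$ uniformly at random, add $j$ to each, and draw each function given its support. Then (7) holds with $\beta=\kappa/(td)$.

In general, use the empty list if $p_j=0$. Otherwise draw $t=\lfloor p_j/(2\kappa q')\rfloor+1$ independent tasks conditioned on containing $j$. Given $\theta_k$, let $\psi(\theta_k)$ be the probability that its support meets the others only in $j$. A union bound gives $\psi\ge1-(t-1)\kappa q'/p_j\ge1/2$. When that event occurs, keep $\theta_k$ with probability $1/(2\psi(\theta_k))$. Discard it in all other cases. Given its value, each task is kept with probability exactly $1/2$. So (7) holds with $\beta=2p_j/t\le4\kappa q'$. ∎

We next show that $M$ is nearly redundant given a random prefix of the probe bits. For $u\in[0,1)$, let $Z_j^u$ be the first $\lfloor um_j\rfloor$ bits of column $j$.

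**Proposition B.3.** *Let the columns be independent, let the prior be $\beta$-spread, and give column $j$ any number $m_j\ge Wp_j/\kappa$ of probes. Suppose $(X,M)$ is independent of $(\theta,\Omega,u)$, where $u$ is uniform, and $I(X;M)\le b$. Then*

$$\mathbb E\Big|\mathbb E[y\mid\theta,\Omega,u,Z^u,M]-\mathbb E[y\mid\theta,\Omega,u,Z^u]\Big|\le\kappa\sqrt{2b/W}+\sqrt{2\beta b}.\tag{8}$$

*Proof:* Order the columns by independent uniform marks $\alpha_j\in[0,1]$, and put $A_j=\{i:\alpha_i\le\alpha_j\}$. We hold $u$ and the marks fixed until the last step.

**Splitting the residual.** Let $\bar p=\mathbb E[f\mid\theta,\Omega,Z^u]$ and

$$\Delta_j=\mathbb E[f\mid\theta,\Omega,Z^u,X_{A_j^c},X_j]-\mathbb E[f\mid\theta,\Omega,Z^u,X_{A_j^c}].$$

These are martingale differences with sum $f-\bar p$, so $\sum_j\mathbb E\Delta_j^2\le1/4$. Given $\Omega$, the pairs $(X_i,Z_i^u)$ are independent. Hence $\Delta_j=0$ for $j\notin S$, and $\bar p$ depends on $Z^u$ only through $Z_S^u$.

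Fix $j$ with $p_j>0$. For $i\ne j$, let $D_i=Z_i^u$ if $i\in A_j$, and $D_i=X_i$ otherwise. Put

$$\bar P_j=\mathrm{law}(X_j\mid\Omega,Z_j^u),\qquad Q_j=\mathrm{law}(X_j\mid\Omega,Z_j^u,D,M).$$

For $j\in S$, independence gives $\Delta_j=\rho_\theta(X_j,D_{S\setminus j})$, where

$$\rho_\theta(x,D_{S\setminus j})=\mathbb E\Big[f(x,X_{S\setminus j})-\int f(\bar x,X_{S\setminus j})\,\bar P_j(d\bar x)\,\Big|\,\theta,\Omega,D_{S\setminus j},Z_j^u\Big].$$

Let $v_\theta(\cdot)=\int\rho_\theta(x,\cdot)\,Q_j(dx)$. Then $v_\theta(D_{S\setminus j})$ is the conditional mean of $\Delta_j$ given $(\theta,\Omega,Z^u,X_{A_j^c},M)$. By Jensen's inequality, the left side of (8) is at most the average over $u$ and the marks of

$$\sum_j\mathbb E\,\mathbb 1[j\in S]\,|v_\theta(D_{S\setminus j})|.\tag{9}$$

**Replacing the real partners.** Let $D'$ be computed like $D$ from an independent copy $X'$ of $X$. Put $s_j=I(X_j;M\mid\Omega,Z^u,X_{A_j^c})$. The chain rule gives $\sum_js_j\le I(X;M\mid\Omega,Z^u)\le b$.

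Draw the list in (7) independently of everything else. Condition on it and on $(\Omega,Z_j^u)$. Apply Lemma B.1 to $X_j$ with $Y_k=D_{S_k\setminus j}$, letting $G$ consist of $M$ and the remaining $D_i$. The posterior in the lemma is $Q_j$, and its information term averages to $s_j$. By (7) and Cauchy–Schwarz,

$$\mathbb E\,\mathbb 1[j\in S]\,|v_\theta(D_{S\setminus j})|\le\mathbb E\,\mathbb 1[j\in S]\,|v_\theta(D'_{S\setminus j})|+2\sqrt{2\beta s_j\,\mathbb E\Delta_j^2}.\tag{10}$$

By Cauchy–Schwarz again, the last terms sum over $j$ to at most $\sqrt{2\beta b}$.

**Recognizing a fresh probe.** By Jensen's inequality, the first term on the right of (10) is at most

$$p_j\,\mathbb E\Big[\,\Big|\int f(x,X'_{S\setminus j})\,(Q_j-\bar P_j)(dx)\Big|\ \Big|\ j\in S\Big].$$

Given $j\in S$, the pair $(\theta,X'_{S\setminus j})$ is distributed like the first two entries of a probe. The measures $Q_j$ and $\bar P_j$ depend on $\Omega$ only through the probes used in $Z^u$. We may therefore take this pair from the first unused probe $\omega$ of column $j$.

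Averaging $z(x;\omega)$ over its threshold gives $f(x,X'_{S\setminus j})$. So the display is at most $p_j\,\mathbb E|\int z(x;\omega)\,(Q_j-\bar P_j)(dx)|$. Pinsker's inequality bounds this by $p_j\sqrt{\delta_j(A_j,u)/2}$, where

$$\delta_j(A,u)=I\big(z_{j,\lfloor um_j\rfloor+1};M\mid\Omega,Z^u,X_{A^c}\big)$$

and $z_{j,l}$ is the $l$-th bit of column $j$.

**Averaging over prefixes and orders.** Fix a set $A$. Give $z_{j,l}$ the time $l/m_j$, and list the bits of the columns in $A$ by time. Suppose $(l-1)/m_j\le u<l/m_j$. Then all bits of $Z_A^u$ precede $z_{j,l}$, and its other predecessors belong to other columns. By (F1),

$$\delta_j(A,u)\le I(z_{j,l};M\mid\Omega,X_{A^c},\text{predecessors of }z_{j,l}).$$

Integrating over $u$ and applying the chain rule gives $\sum_{j\in A}m_j\,\mathbb E_u\delta_j(A,u)\le b$.

Now take $A=\{i:\alpha_i\le a\}$. This set contains $j$ with probability $a$. Given that it does, it has the law of $A_j$ given $\alpha_j=a$. Hence

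$$\sum_jm_j\,\mathbb E[\delta_j(A_j,u)\mid\alpha_j=a]\le b/a.$$

Since $\sum_jp_j^2/m_j\le\kappa^2/W$, Cauchy–Schwarz yields

$$\sum_jp_j\,\mathbb E\sqrt{\delta_j(A_j,u)/2}\le\int_0^1\frac\kappa{\sqrt W}\sqrt{\frac b{2a}}\,da=\kappa\sqrt{2b/W}.$$

Together with (9) and (10), this proves (8). ∎

**Establishing (1) and (2).** The decoder draws $u$ and takes the best action for $\bar p$. Its risk is $\mathbb E\varphi(\bar p)$. Since $\varphi$ is 1-Lipschitz, this exceeds $\mathbb E\varphi(\mathbb E[y\mid\theta,\Omega,u,Z^u,M])$ by at most the right side of (8). By concavity, the latter expectation is at most $R(M)$. Insert $b=B\ln2$ and the values of $\beta$ from Lemma B.2. ∎

### B.2 Proof of Proposition 4.2

Let the columns be independent and uniform on $\{\pm1\}^N$, with $N$ odd. Fix disjoint sets $A,A'\subseteq[d]$ of size $h=d/\kappa$. A uniform support meets both with probability at least $1-2(1-1/\kappa)^\kappa>0.26$. In that case the task chooses $i\in S\cap A$ and $j\in S\cap A'$ uniformly, and the label records $\sigma_{ij}=\mathrm{sign}\langle X_i,X_j\rangle$. The pair $(i,j)$ is then uniform on $A\times A'$. Otherwise $f=1/2$.

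**A mixing encoder.** Split the $h^2$ pairs into at most $B$ groups of size at most $\lceil h^2/B\rceil$. Store the majority sign of each group, and use it as the prediction.

The vectors $(X_i[t]X_j[t])_{(i,j)\in A\times A'}$, for $t\le N$, are i.i.d. and centered with identity covariance. By the central limit theorem, the signs $\sigma_{ij}$ converge in law to independent fair signs as $N\to\infty$. A sum of $g$ fair signs has mean absolute value at least $\sqrt{g/2}$ (Szarek, 1976). So, in the limit, a random member of a group has correlation with its majority of at least

$$(2g)^{-1/2}\ge\tfrac12\min\{1,\sqrt B/h\}.$$

Therefore $R(M)\le\frac12-0.065\min\{1,\kappa\sqrt B/d\}+o(1)$.

**Any JUICE encoder.** Fix its seed. Only $Z_i$ and $Z_j$ carry information about $\sigma_{ij}$. The kernel $\mathrm{sign}\langle x,x'\rangle$ is a convolution on the cube, and its eigenvalues are the Fourier coefficients of majority. The constant coefficient is zero. Every other coefficient is bounded in absolute value by the probability $\lambda_N$ that a given coordinate is pivotal, and $\lambda_N\to0$. Thus

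$$\mathbb E\big|\mathbb E[\sigma_{ij}\mid Z_i,Z_j]\big|\le\lambda_N\sum_{z,z'}\sqrt{\Pr(Z_i=z)\Pr(Z_j=z')}\le2^W\lambda_N.$$

So $R(Z)\ge\frac12-o(1)$ uniformly over such encoders. Taking $N$ large gives (3). ∎

### B.3 Proof of Theorem 4.3

Put $s=B/d\ge1$ and $\eta=\kappa^2s/\sqrt d$. We may assume $\eta<7^{-4}$, since (4) is otherwise trivial. In particular, $\sqrt d\ge2\kappa$.

We use one observation twice. Suppose $e_0,e_1,\dots$ is monotone and lies in $[0,E]$ up to index $\sqrt d$. Cut this range into $\lfloor\sqrt d/\kappa\rfloor$ blocks of length $\kappa$, and take the block over which the sequence changes least. Its starting index $n\le\sqrt d$ satisfies

$$\sum_{i=0}^{\kappa-1}|e_{n+i}-e_n|\le2\kappa^2E/\sqrt d.\tag{11}$$

**Making the posterior a product.** Let $e_n$ be the average of $I(X_j;M\mid X_J)$ over $|J|=n$ and $j\notin J$. By (F1) it is nondecreasing. The chain rule then gives $(d-n)e_n\le B\ln2$, so we may choose $n$ by (11) with $E=2s$.

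Let $w=(J,X_J,M)$, where $J$ is a uniform $n$-set. Define $Q_j^w=\mathrm{law}(X_j\mid w)$ for $j\notin J$, and $Q_j^w=P_j$ for $j\in J$. Then

$$\sum_j\mathbb E\,\mathrm{KL}(Q_j^w\|P_j)=(d-n)e_n\le B\ln2.\tag{12}$$

For a uniform support disjoint from $J$, the expected divergence of $\mathrm{law}(X_S\mid w)$ from $\bigotimes_{j\in S}Q_j^w$ equals $\sum_{i<\kappa}(e_{n+i}-e_n)\le4\eta$. The support meets $J$ with probability at most $\kappa/\sqrt d\le\eta$. Since $w$ determines $M$, Pinsker's inequality gives

$$R_1:=\mathbb E\,\varphi\Big(\int f\,d\textstyle\bigotimes_{j\in S}Q_j^w\Big)\le R(M)+\sqrt{2\eta}+\eta.\tag{13}$$

**Giving each column its own copy of $w$.** Let $r=\lceil\eta^{-1/2}\rceil$. Given $w$, draw i.i.d. samples $\xi_1,\xi_2,\dots$. Each consists of a uniform index $j$ and $r$ independent draws from $Q_j^w$. The sequence $e'_n=I(\xi_{n+1};w\mid\xi_1,\dots,\xi_n)$ is nonincreasing, and $e_0'\le rs$ by (12). Choose $n'$ by (11) and put $U=(\xi_1,\dots,\xi_{n'})$. Then $I(U;w)\le rs\sqrt d$.

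Given $U$, compare the joint law of the next $\kappa$ samples with the product of their marginals. The expected divergence is $\sum_{i<\kappa}(e'_{n'}-e'_{n'+i})\le2r\eta$. The expected total variation distance is therefore at most $\sqrt{r\eta}$. The product law arises by giving each sample its own copy of $w$, drawn independently given $U$. With such copies $w_1,\dots,w_d$, define

$$R_2=\mathbb E\,\varphi\Big(\int f\,d\textstyle\bigotimes_{j\in S}Q_j^{w_j}\Big).$$

Under either law, the $\kappa$ indices are distinct with the same probability, which is at least $1-\kappa^2/d\ge1-\eta$. When distinct, they form a uniform support. Draw $f$ given that support, average it over the $r$ sampled tuples, and apply $\varphi$. Given distinct indices, this statistic has mean within $1/(2\sqrt r)$ of $R_1$ under the joint law, and of $R_2$ under the product law. Hence

$$R_2\le R_1+\sqrt{r\eta}+\eta+r^{-1/2}.\tag{14}$$

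**Building the encoder.** Obtain $\tilde X$ from $X$ by resampling the columns in $J$. Its columns are independent with laws $P_j$. Moreover, $\mathrm{law}(\tilde X_j\mid w)=Q_j^w$, and $U$ is independent of $\tilde X$ given $w$. Thus

$$\sum_jI(\tilde X_j;U)\le I(\tilde X;U)\le rs\sqrt d.\tag{15}$$

The encoder draws $U$ as part of its seed, independently of the real data. It treats each column separately, with independent randomness, in two steps.

1. By a maximal coupling, convert the real column $X_j$ into $\hat X_j\sim\mathrm{law}(\tilde X_j\mid U)$.
2. Draw $w_j\sim\mathrm{law}(w\mid U,\tilde X_j=\hat X_j)$.

By (15) and Pinsker's inequality, $\Pr(\hat X_S\ne X_S)\le\sqrt{r\eta/2}$. Given $U$, the pairs $(\hat X_j,w_j)$ are independent, and each is distributed like $(\tilde X_j,w)$. The best action for $\int f\,d\bigotimes_jQ_j^{w_j}$ therefore has risk $R_2$ on labels generated from $\hat X$. On the real labels its risk is at most $R_2+\sqrt{r\eta/2}$. By (13), (14) and $r\le2\eta^{-1/2}$, this is at most $R(M)+7\eta^{1/4}$.

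It remains to transmit $w_j$. We use the strong functional representation lemma (Li and El Gamal, 2018). It states that if $I(A;A')=I$ bits, then $A'$ can be generated as a function of $A$ and a seed $V$ independent of $A$, with $H(A'\mid V)\le I+\log_2(I+1)+4$ bits.

Apply the lemma to $(\hat X_j,w_j)$ given $U$, and use a prefix code, which costs at most one more bit. We have $I(\hat X_j;w_j\mid U)\le I(\tilde X_j;w)$, and by (12) these terms sum to at most $B$ bits. Concavity of the logarithm gives the stated length. ∎

### B.4 Proof of Theorem 4.4

Let $k_j=\mathbb E\,\mathrm{KL}(\mathrm{law}(X_j\mid X_{<j})\|P_j)$, so that $\sum_jk_j=\gamma d$. Let $a_M$ be the optimal action given $(\theta,M)$. Let $a_Z$ be the action of the decoder from Section B.1, which treats the columns as independent. It suffices to bound the mean of

$$\Gamma(X_S)=\ell(a_Z,f(X_S))-\ell(a_M,f(X_S))\in[-1,1].$$

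Given $(\theta,\Omega,u,M)$, this is a function of $X_S$ alone.

**Establishing (5).** For $j=1,\dots,d$ in turn, couple $X_j$ given the past maximally with a fresh $\tilde X_j\sim P_j$. Then $\tilde X$ has independent columns, and $\Pr(X_j\ne\tilde X_j)\le\sqrt{k_j/2}$. So $\Pr(X_S\ne\tilde X_S)\le\kappa\sqrt{\gamma/2}$.

Proposition B.3 applies to $(\tilde X,M)$ and gives $\mathbb E\Gamma(\tilde X_S)\le\varepsilon$. Replacing $\tilde X_S$ by $X_S$ adds at most $2\kappa\sqrt{\gamma/2}$.

**Establishing (6).** We first record a sampling fact. Given $K$ independent draws from $P$, one can select a draw whose law is within $4(k+1)/\ln K$ of $Q$ in total variation, where $k=\mathrm{KL}(Q\|P)$.

To see this, let $\lambda=dQ/dP$. Accept each draw with probability $\min\{1,\lambda/\sqrt K\}$. Select the first accepted draw, or the first draw if none is accepted. Since $\mathbb E_Q(\ln\lambda)_+\le k+1$,

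$$\tau:=\mathbb E_P(\lambda-\sqrt K)_+\le Q(\lambda>\sqrt K)\le2(k+1)/\ln K.$$

The fact is trivial if $\tau>1/2$. Otherwise, no draw is accepted with probability at most $e^{-\sqrt K/2}\le2/\ln K$. An accepted draw has density $\min\{\lambda,\sqrt K\}/(1-\tau)$ with respect to $P$, so its law is within $\tau$ of $Q$. This proves the fact.

For $j=1,\dots,d$ in turn, draw $K$ fresh copies $\tilde X_{j,1},\dots,\tilde X_{j,K}$ from $P_j$. Select one, with index $\iota_j$, to imitate $\mathrm{law}(X_j\mid X_{<j})$, and couple it maximally with $X_j$. The $Kd$ copies are independent. The selected copies $\hat X$ satisfy

$$\Pr(\hat X_S\ne X_S)\le4\kappa(\gamma+1)/\ln K.\tag{16}$$

Regard the copies as the columns of an enlarged model. A task in that model draws $\theta$ and reads a uniformly chosen copy of each column in $S$. Each copy is relevant with probability $p_j/K$. The enlarged prior is $(\beta/K)$-spread with $\beta=2\kappa^2/d^2$: use the original lists, with random copies of the partner columns.

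Give each copy its own $m_j$ probes, which corresponds to budget $KW$. The variable $M'=(M,\iota)$ has entropy at most $B\ln2+d\ln K\le KB\ln2$. The factors of $K$ cancel in Proposition B.3, so the left side of (8) for the enlarged model and $M'$ is at most $\varepsilon$.

Let the real encoder use the probes of the selected copies. These have the correct law and are independent of $(X,M,\theta)$. The action $a_Z$ is optimal for $\bar p$, and $\ell$ is affine in its second argument. Hence

$$\Gamma(\hat X_S)\le\chi\cdot(f(\hat X_S)-\bar p),$$

where $|\chi|\le2$ and $\chi$ is determined by $(\theta,\Omega,u,Z^u,M')$ in the enlarged model.

The enlarged task reads exactly the selected copies with probability $K^{-\kappa}$, independently of the variables in this inequality. That event is determined by the enlarged task and $M'$. Inserting its indicator and conditioning as in (8) gives $\mathbb E\Gamma(\hat X_S)\le2K^\kappa\varepsilon$. Adding twice the probability in (16) proves (6). ∎

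### B.5 Proof of Proposition 4.5

Let the first $d/2$ columns all equal one uniform index $T\in[N]$. Let the remaining columns be uniform on $\{0,1\}^N$, independently of each other and of $T$. Then $\gamma d=(d/2-1)\ln N$.

With probability above $1/2$, the support contains one column of the first kind and a column $j$ of the second kind. In that case let $y=X_j[T]$. Otherwise let $f=1/2$. Storing the $d/2$ bits $X_j[T]$ gives zero error on the informative tasks.

Now consider a JUICE encoder with its seed fixed, and suppose it spends $W_j$ bits on column $j$. Reveal $T$ to the decoder, so that only $Z_j$ matters. The entries of $X_j$ are independent, so $I(X_j[T];Z_j\mid T)\le W_j/N$. By Pinsker's inequality, the error is at least $\frac12-\sqrt{W_j/(2N)}$.

The average of $W_j$ over columns of the second kind is at most $N/8$. So the error on the informative tasks is at least $1/4$. Both encoders have error $1/2$ on the other tasks, and the gap is at least $1/8$. ∎

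### B.6 Proof of Proposition 4.6

Given $\theta$ and the seed, the examples are independent of the test example. This gives $R(Z)\le R_n(Z)$.

Let $\mathcal D_i$ denote the first $i$ encoded examples with their contexts and labels. By the chain rule,

$$\sum_{i=0}^nI(\theta;y_{i+1}\mid\text{seed},\mathcal D_i,C_{i+1},Z_{i+1})\le H(\theta),$$

where subscripts now index examples. Some term is at most $H(\theta)/(n+1)$. Let the decoder use that many examples. By Pinsker's inequality, its posterior mean of the test label is within $\sqrt{H(\theta)/(2n+2)}$, in expectation, of the posterior mean given $\theta$. Since $\varphi$ is 1-Lipschitz, the claim follows. ∎
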